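# A Short Proof of the Replica Formula for Self-Distillation in the Noisy Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation (SD) refits a classifier, on the same inputs, to the labels it has just predicted. Takanami, Takahashi and Sakata used the replica method to compute the high-dimensional limit of multi-stage SD on noisy Gaussian mixture data, and left a proof open. We give a short, self-contained proof for any number of stages, for both the logistic and the square loss, with an unpenalized bias. The replica equations turn out to be the optimality conditions of the same SD procedure on a Hilbert space, where the noise matrix is replaced by an isometry plus a multiple of the identity. One Gram–Schmidt coupling carries their solution to finite dimension, and convexity finishes the proof. The argument also shows that the equations have exactly one solution, and it extends to hard pseudo-labels.

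## 1 Introduction

Knowledge distillation trains a student model on the outputs of a teacher [1]. In *self-distillation* (SD), the two models have the same architecture and see the same inputs [2]. The student can then serve as the next teacher, which gives a multi-stage procedure.

Takanami, Takahashi and Sakata [3] studied this procedure for linear classifiers on a Gaussian mixture with label noise, when the sample size is proportional to the dimension. Their conclusions rest on one formula for the limiting law of the weights and pre-activations at every stage (Result 1 of [3], stated in full as Theorem C.1 there). They derived it by the replica method and identified the correlation between stages as the obstacle to a proof. After the first stage, every training label depends on the whole data matrix.

We avoid following this dependence in finite dimension. We solve all stages in a limit problem first, and only then look at the random matrix, in a lemma that mentions neither the loss nor the stages.

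The paper establishes the following.

1. The formula of [3] holds for every fixed number of stages and for both losses, jointly over the stages (Section 4). Appendix A.1 gives the full statement and corrects some misprints in the original equations.
2. The replica equations have exactly one solution (Appendices A.3 and A.6).
3. The same proof applies to hard pseudo-labels (Appendix A.7).

## 2 Related Work

**Replica analyses of multi-stage learning.** The calculation in [3] introduces one family of replicas per stage, following work on self-training [4] and alternating minimization [5]. It assumes self-averaging, replica symmetry, and a continuation in the numbers of replicas. The formula proved here is theirs.

**Rigorous analyses with reused data.** Two works are closest to ours. Celentano, Cheng, Pananjady and Verchand [6] prove a state evolution for sequences of saddle-point problems that share one centered Gaussian matrix. They combine Gaussian conditioning, a sequential Gordon inequality and a stability analysis of the state evolution. They require both penalties to be smooth and strongly convex, which fails here for the bias and for the conjugate of the logistic loss. Cui and Lu [7] treat two stages on Gaussian mixtures by nested leave-one-out arguments. They assume bounded loss derivatives up to order four and have no unpenalized bias. Both papers allow more general objectives than ours and give rates.

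There are also recent proofs of dynamical mean-field theory by cavity and interpolation methods [8, 9]. Applying them to gradient descent at each stage would leave the task of identifying the long-time limits of the memory kernels.

Our proof needs no comparison inequality, leave-one-out expansion, state evolution theorem, or stability analysis of the fixed-point equations. It never differentiates an estimator with respect to the data. Beyond textbook probability and Hilbert space theory, its only input is the standard bound on the norm of a Gaussian matrix.

**Origins of the ideas used here.** Our coupling combines Gaussian conditioning [10, 11] with the classical Bartlett and bidiagonal reductions of a Gaussian matrix (see [12]). Related adaptive constructions appear in [13, 14]. Replacing a Gaussian matrix by a limiting operator is familiar from infinite-width networks [15, 16]. The authors of [6] also announce an infinite-dimensional representation of state evolution in a companion paper, which we have not seen. Solving fixed-point equations by a minimization in $L^2$ is due to [17, 18], and is done for several stages in [6]. Locating a minimizer through an approximately stationary point is standard in message-passing proofs [19]. Our contribution is the short route that joins these ideas, in particular Lemmas A.2 and A.4.

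## 3 Notations and Problem Setup

### 3.1 Gaussian Mixture Data with Noisy Labels

Fix $\Delta>0$, $\rho\in(0,1/2]$ and $\theta\in[0,1/2]$. There are $M$ independent samples. Sample $\mu$ has a true label $y^{\rm true}_\mu\sim\mathrm{Bernoulli}(\rho)$, which is flipped with probability $\theta$ to give the observed label $y_\mu$. With $\tau_\mu=2y_\mu^{\rm true}-1$ and $v=(1,\dots,1)^\top\in\mathbb R^N$, its input is
$$
x_\mu=\tau_\mu v/\sqrt N+\sqrt\Delta\,z_\mu ,
$$
where $z_\mu\sim\mathcal N(0,I_N)$ is independent of the labels. Let $X$ and $Z$ be the matrices with rows $x_\mu$ and $z_\mu$. All limits are taken as $N,M\to\infty$ with $\alpha_N=M/N\to\alpha\in(0,\infty)$.

### 3.2 Multi-stage Self-Distillation Model

Fix $T\ge0$ and positive numbers $\lambda^0,\dots,\lambda^T$ and $\beta^1,\dots,\beta^T$. At stage $t$, the pair $(\hat w^t,\hat B^t)$ minimizes
$$
\mathcal L_t(w,B)=\sum_{\mu=1}^M\ell\Big(y^t_\mu,\ \sigma\Big(\frac{w\cdot x_\mu}{\sqrt N}+B\Big)\Big)+\frac{\lambda^t}{2}\|w\|^2 .
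$$
We set the pair to zero if no minimizer exists. The pre-activations are $\hat a^t_\mu=\hat w^t\cdot x_\mu/\sqrt N+\hat B^t$. The targets are $y^0_\mu=y_\mu$ and $y^t_\mu=\sigma(\beta^t\hat a_\mu^{t-1})$.

The *logistic* model uses the cross-entropy loss and $\sigma(a)=1/(1+e^{-a})$. The *linear* model uses $\ell(y,\hat y)=(y-\hat y)^2$ and $\sigma(a)=(a+1)/2$. In both models,
$$
\ell\ge0,\qquad \partial_a\,\ell(y,\sigma(a))=\sigma(a)-y,\qquad 0<\sigma'\le 1/2 . \tag{1}
$$

We give $\mathbb R^N$ the Euclidean inner product and $\mathbb R^M$ the inner product $\langle p,p'\rangle_M=p\cdot p'/M$. The adjoint of $X$ is then $X^*=X^\top/M$. Scalar functions act entrywise on vectors. The symbol $o_P(1)$ denotes a quantity whose norm tends to zero in probability.

## 4 Precise characterization of multi-stage self-distillation

The following theorem is Result 1 of [3], with convergence holding jointly over the stages.

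**Theorem 4.1 (Statistics of the weights).** *There are constant matrices $\hat Q,\hat\chi$ and a constant vector $\hat m$ such that, for each fixed $i$, the vector $(\hat w_i^0,\dots,\hat w_i^T)$ converges in distribution to $(w_*^0,\dots,w_*^T)$, where*
$$
w_*^t=\frac{1}{\lambda^t+\hat Q^{tt}}\Big(\hat m^t+\hat\xi^t-\sum_{s<t}\hat Q^{st}w_*^s\Big),\qquad \hat\xi\sim\mathcal N(0,\hat\chi). \tag{2}
$$

The full version, Theorem A.1, determines these constants and the law of the pre-activations. It also gives the limits $Q^{tt}>0$, $m^t$ and $b^t$ of $\|\hat w^t\|^2/N$, $\hat w^t\cdot v/N$ and $\hat B^t$. A test pre-activation is Gaussian given the training set and the test label. By bounded convergence, the average generalization error therefore tends to
$$
\rho\,\Phi\Big(-\frac{m^t+b^t}{\sqrt{\Delta Q^{tt}}}\Big)+(1-\rho)\,\Phi\Big(-\frac{m^t-b^t}{\sqrt{\Delta Q^{tt}}}\Big),
$$
where $\Phi$ is the standard normal distribution function.

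The idea of the proof is visible in one computation. Take $f\in\mathbb R^M$ independent of $Z$ with $\|f\|_M=1$, and let $q$ be the unit vector along $Z^\top f$. Then
$$
Zq=(\text{a standard Gaussian vector})+\alpha^{-1/2}f+o_P(1).
$$
If we identify $q$ with $f$, the matrix $Z$ acts as $G+\alpha^{-1/2}I$, where $G$ sends orthonormal vectors to independent Gaussians. We run SD with this operator in place of $Z$. The term $G$ produces the Gaussian field in the replica equations, and the identity term produces their memory of earlier stages.

## 5 Conclusion

The replica equations of multi-stage SD are the optimality conditions of a convex problem on a Hilbert space. Their solution can be copied into the finite problem with vanishing error. The correlation between stages causes no extra probabilistic work, because one coupling serves all stages.

**Limitations:** We keep $T$ fixed and give no rate of convergence. We take $\lambda^t>0$, since otherwise the minimizers need not exist or be unique. The noise is Gaussian, as in the model of [3]. We do not address the extension to other noise laws suggested in a footnote there.

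## Appendix A: Proof of the characterization

This appendix proceeds as follows.

- State the theorem in full (A.1).
- Rewrite the replica equations as optimality conditions (A.2), and show that they have a solution (A.3).
- Show that every solution can be approximated by revealing Gaussians one at a time (A.4).
- Reveal the data matrix in the same order (A.5), and conclude by convexity (A.6).

### A.1 Full statement of the theorem

The indices $s,t$ run over $0,\dots,T$. The unknowns are vectors $m,\hat m,b$, positive semidefinite matrices $Q,\hat\chi$, and upper triangular matrices $\chi,\hat Q$ with $\chi^{tt}>0$. (In [3], $\chi$ is stored as a symmetric matrix, but only its entries with $s\le t$ are used.)

Let $(y,\tau)$ have the law of $(y_\mu,\tau_\mu)$, and let $\xi\sim\mathcal N(0,\Delta Q)$ be independent of it. Starting from $y^0=y$, define
$$
\begin{aligned}
h^t&=\xi^t+\sum_{s<t}\frac{\chi^{st}}{\chi^{ss}}z_*^s+\tau m^t+b^t,\\
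z_*^t&=\operatorname*{argmin}_z\Big[\frac{z^2}{2\Delta\chi^{tt}}+\ell\big(y^t,\sigma(h^t+z)\big)\Big],\\
y^{t+1}&=\sigma\big(\beta^{t+1}(h^t+z_*^t)\big).
\end{aligned}\tag{3}
$$
Write $d^t=\lambda^t+\hat Q^{tt}$. The replica equations, which involve an auxiliary matrix $R$, are
$$
\begin{aligned}
d^tm^t&=\hat m^t-\sum_{l<t}\hat Q^{lt}m^l, &
d^t\chi^{st}&=\delta_{st}-\sum_{l<t}\hat Q^{lt}\chi^{sl},\\
d^tR^{st}&=\hat\chi^{st}-\sum_{l<t}\hat Q^{lt}R^{sl},\quad &
d^sQ^{st}&=\hat m^sm^t+R^{st}-\sum_{l<s}\hat Q^{ls}Q^{lt}\quad(s\le t),
\end{aligned}\tag{4}
$$
and
$$
\hat Q^{st}=-\frac{\alpha}{\chi^{tt}}\mathbb E\frac{dz_*^t}{dh^s},\quad
\hat m^t=\frac{\alpha\,\mathbb E[\tau z_*^t]}{\Delta\chi^{tt}},\quad
\hat\chi^{st}=\frac{\alpha\,\mathbb E[z_*^sz_*^t]}{\Delta\chi^{ss}\chi^{tt}},\quad
\mathbb Ez_*^t=0. \tag{5}
$$
The total derivative $d/dh^s$ is the derivative with respect to $\xi^s$.

**Theorem A.1 (Statistics of the $T$-stage model).** *Equations (4)–(5) have exactly one solution, and its matrix $Q$ is positive definite. With probability tending to one, every stage has a unique minimizer. Moreover:*

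1. *$\hat w^s\cdot\hat w^t/N\to Q^{st}$, $\hat w^t\cdot v/N\to m^t$ and $\hat B^t\to b^t$ in probability.*
2. *$(y_\mu,\tau_\mu,(\hat a_\mu^t)_t)$ converges in distribution to $(y,\tau,(h^t+z_*^t)_t)$ for each fixed $\mu$.*
3. *$(\hat w_i^t)_t$ converges in distribution to the vector $w_*$ of (2) for each fixed $i$.*

*The empirical distributions over $\mu$ and over $i$ converge to the same laws, in probability, in the Wasserstein distance $W_2$.*

**Misprints in the original statement.** This is Theorem C.1 of [3] with the following corrections. None of them affects Result 1 there.

- The sum in $h^t$ starts at $s=0$, the target $y^t$ uses $\beta^t$, and the equation for $Q^{st}$ has the factor $d^s$. All three agree with the derivation in [3, C.7–C.8].
- The equation for $\hat m^t$ contains the true label instead of the observed one, in agreement with the closed form in [3, F.1].
- The printed recursion for $\chi^{st}$ keeps only the term $l=t-1$. The definition $\chi^{st}=\mathbb E[dw_*^t/d\hat m^s]$ in [3, C.7], applied to (2), gives the whole sum in (4). The two versions agree for $T\le1$.

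### A.2 The replica equations as optimality conditions

Put $a^t=h^t+z_*^t$ and $r^t=z_*^t/(\Delta\chi^{tt})$. By (1), the recursion (3) is equivalent to
$$
a^t=\xi^t+\tau m^t+b^t+\Delta\sum_{s\le t}\chi^{st}r^s,\qquad r^t=y^t-\sigma(a^t),\qquad y^{t+1}=\sigma(\beta^{t+1}a^t). \tag{6}
$$
The map $a\mapsto a+\Delta\chi^{tt}\sigma(a)$ has derivative at least one. So, for fixed labels, (6) determines $a$ and $r$ as smooth Lipschitz functions of $\xi$. Given also $\xi^0,\dots,\xi^{t-1}$, the map $\xi^t\mapsto a^t$ is a diffeomorphism of $\mathbb R$.

Equations (5) become $\mathbb Er=0$ together with
$$
\hat Q^{st}=-\alpha\Delta\,\mathbb E\frac{\partial r^t}{\partial\xi^s},\qquad \hat m=\alpha\,\mathbb E[\tau r],\qquad \hat\chi=\alpha\Delta\,\mathbb E[rr^\top]. \tag{7}
$$
Let $A=\operatorname{diag}(\lambda^t)+\hat Q$. After eliminating $R=\hat\chi\chi$, equations (4) become
$$
\chi A=I,\qquad A^\top m=\hat m,\qquad Q=mm^\top+\chi^\top\hat\chi\chi . \tag{8}
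$$
Equation (2) reads $A^\top w_*=\hat m+\hat\xi$. Under (8), therefore, $w_*\sim\mathcal N(m,Q-mm^\top)$.

We now define the limit of the data matrix. Let $\Omega$ be the product space carrying $(y,\tau)$ and independent standard Gaussians $g_\star,g_0,g_1,\dots$. Let $\mathcal H=L^2(\Omega)$, and let $\mathcal G\subset\mathcal H$ be the closed span of $g_0,g_1,\dots$. For a linear isometry $G:\mathcal H\to\mathcal H$ with range in $\mathcal G$, define $\mathcal X:\mathbb R\oplus\mathcal H\to\mathcal H$ by
$$
\mathcal X(c,W)=c\,(\tau+\sqrt\Delta\,g_\star)+\sqrt\Delta\,(GW+\alpha^{-1/2}W).
$$
The coordinate $c$ represents the direction of $v$. With $r^t=y^t-\sigma(a^t)$ as before, the optimality conditions of SD with data $\mathcal X$ and weights $u^t=(m^t,W^t)$ are
$$
a^t=\mathcal Xu^t+b^t,\qquad \lambda^tu^t=\alpha\mathcal X^*r^t,\qquad \mathbb Er^t=0 . \tag{9}
$$

**Lemma A.2.** *Suppose that $(a,r)$ satisfies (6), and that $u^t=(m^t,W^t)$ satisfies*
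$$
\xi^t=\sqrt\Delta\,(m^tg_\star+GW^t),\qquad W^t=\sqrt{\alpha\Delta}\sum_{s\le t}\chi^{st}r^s . \tag{10}
$$
*Define $Q^{st}=\langle u^s,u^t\rangle$, and define $\hat Q,\hat m,\hat\chi$ by (7). Then $\xi\sim\mathcal N(0,\Delta Q)$, $Q=mm^\top+\chi^\top\hat\chi\chi$, $a^t=\mathcal Xu^t+b^t$, and*
$$
\lambda^tu^t-\alpha\mathcal X^*r^t=\Big((A^\top m-\hat m)^t,\ \sqrt{\alpha\Delta}\sum_s(\chi A-I)^{st}r^s\Big). \tag{11}
$$

*Proof.* The first three claims follow by substituting (10). For $u=(c,W)$, the Gaussian $\gamma=cg_\star+GW$ satisfies $\mathbb E[\gamma\xi^s]=\sqrt\Delta\langle u,u^s\rangle$. Gaussian integration by parts gives
$$
\alpha\sqrt\Delta\,\mathbb E[\gamma r^t]=\alpha\sqrt\Delta\sum_s\mathbb E[\gamma\xi^s]\,\mathbb E\frac{\partial r^t}{\partial\xi^s}=-\sum_s\hat Q^{st}\langle u,u^s\rangle .
$$
Since $\mathcal Xu=c\tau+\sqrt{\Delta/\alpha}\,W+\sqrt\Delta\,\gamma$, we get
$$
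\alpha\mathcal X^*r^t=(\hat m^t,\sqrt{\alpha\Delta}\,r^t)-\sum_s\hat Q^{st}u^s .
$$
Subtract this from $\lambda^tu^t$ and use (10). ∎

In particular, **every solution of the replica equations satisfies (9) for some $G$.** To see this, choose $\eta^0,\dots,\eta^T\in\mathcal G$ with covariance $\chi^\top\hat\chi\chi$. By (8), we may realize $\xi^t$ as $\sqrt\Delta(m^tg_\star+\eta^t)$. Define $r$ by (6) and $W$ by the second formula in (10). By (7), the families $(W^t)$ and $(\eta^t)$ have the same Gram matrix. Since $\mathcal H$ is separable and $\mathcal G$ is infinite-dimensional, the map $W^t\mapsto\eta^t$ extends to an isometry $G$ of $\mathcal H$ into $\mathcal G$. Now (10) holds, and (8) makes the right side of (11) vanish.

### A.3 Existence of a solution

**Lemma A.3.** *The replica equations have a solution in which $\hat\chi$ and $Q$ are positive definite.*

*Proof.* Let $\mathcal H_t\subset\mathcal H$ consist of the functions of $(y,\tau,g_\star,g_0,\dots,g_t)$. We construct the stages in order, together with orthonormal vectors $e_t\in\mathcal H_t$ such that
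$$
\operatorname{span}(e_0,\dots,e_t)=\operatorname{span}(r^0,\dots,r^t).
$$
Write $\phi_\star=\tau+\sqrt\Delta g_\star$ and $\phi_k=\sqrt\Delta(g_k+\alpha^{-1/2}e_k)$.

*The minimization.* At stage $t$, let $\mathcal B$ be the closed unit ball of the orthogonal complement of $e_0,\dots,e_{t-1}$ in $\mathcal H_t$. Minimize
$$
\alpha\,\mathbb E\,\ell(y^t,\sigma(a))+\frac{\lambda^t}2\|c\|^2,\qquad a=b+\sum_{k\in\{\star,0,\dots,t\}}c_k\phi_k,
$$
over $c\in\mathbb R^{t+2}$, $b\in\mathbb R$ and $e_t\in\mathcal B$.

Along a minimizing sequence, $c$ is bounded, and hence so is $a-b$ in $\mathcal H$. The bias is then bounded too. This is clear for the square loss. The logistic loss is 1-Lipschitz in $a$ and satisfies
$$
\mathbb E\,\ell(y^t,\sigma(b))\ge|b|\min(\mathbb Ey^t,1-\mathbb Ey^t),\qquad 0<\mathbb Ey^t<1 .
$$
Pass to a subsequence on which $(c,b)$ converges and $e_t$ converges weakly. Then $a$ converges weakly. The expected loss is convex and continuous in $a$, hence weakly lower semicontinuous. So a minimizer $(c^t,b^t,e_t)$ exists.

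Let $a^t$ be its value of $a$, and let $r^t=y^t-\sigma(a^t)$. The first-order conditions are
$$
\mathbb Er^t=0,\qquad \lambda^tc_k^t=\alpha\langle\phi_k,r^t\rangle,\qquad e_t\in\operatorname*{argmax}_{e\in\mathcal B}\ c_t^t\langle e,r^t\rangle . \tag{12}
$$

*The form of the minimizer.* Let $r_\perp$ be the component of $r^t$ orthogonal to $r^0,\dots,r^{t-1}$. We show below that $r_\perp\ne0$. If $c^t_t=0$, every $e\in\mathcal B$ would give a minimizer with the same $r^t$. The middle condition in (12) would then give $\langle g_t+\alpha^{-1/2}e,r^t\rangle=0$ for all $e\in\mathcal B$, forcing $r_\perp=0$.

Hence $c_t^t\neq0$, and the last condition gives $e_t=\operatorname{sign}(c_t^t)\,r_\perp/\|r_\perp\|$. This vector has the required properties. It also follows that
$$
W^t:=\sum_{k=0}^tc_k^te_k=\sqrt{\alpha\Delta}\sum_{s\le t}\chi^{st}r^s
$$
for some coefficients with $\chi^{tt}>0$. Thus (6) holds at stage $t$, with $m^t=c_\star^t$ and $\xi^t=\sqrt\Delta\,(m^tg_\star+\sum_{k=0}^tc_k^tg_k)$.

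*Proof that $r_\perp\ne0$.* Otherwise $\sum_{s=j}^t\kappa_sr^s=0$ for some $j\le t$, with $\kappa_j\ne0$ and $\kappa_t\ne0$. Put $c^s_k=0$ for $k>s$. The identity $\lambda^sc_k^s=\alpha\langle\phi_k,r^s\rangle$ holds for these $k$ too, because $r^s$ is orthogonal to $g_k$ and $e_k$. Hence $\sum_{s=j}^t\kappa_s\lambda^sc^s=0$, and so
$$
\sum_{s=j}^t\kappa_s\lambda^s(a^s-b^s)=0 .
$$
This makes $a^t$ a function of $(a^j,\dots,a^{t-1})$, meaning a constant if $j=t$. Solving $\sum_{s=j}^t\kappa_sr^s=0$ for $y^j$ shows that $y^j$ is such a function as well.

On the other hand, $c_s^s\ne0$ for $s<t$, so $(\xi^0,\dots,\xi^{t-1})$ is a nondegenerate Gaussian vector. By (6), the vector $(a^0,\dots,a^{t-1})$ has an everywhere positive density given the labels. Now $y^j$ is either the nonconstant label $y$ or a strictly increasing function of $a^{j-1}$. It therefore cannot be almost surely a function of $(a^j,\dots,a^{t-1})$. This contradiction completes the construction.

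*The replica equations.* Extend $e_0,\dots,e_T$ to an orthonormal basis $(e_k)_{k\ge0}$ of $\mathcal H$, and set $Ge_k=g_k$. Then (10) holds, and $\mathcal X(0,e_k)=\phi_k$. The middle condition in (12) holds for every $k$, since both sides vanish for $k>t$. So the left side of (11) is zero. The $r^t$ are linearly independent, so Lemma A.2 gives (8). Their independence also gives $\hat\chi\succ0$, and then $Q\succ0$. ∎

### A.4 Revealing the Gaussians one at a time

Fix any solution of the replica equations, with $G$ and $u^t=(m^t,W^t)$ as in A.2. The variable $W^t$ depends on its own image $GW^t$. We remove this circularity by approximation.

Call $f_1,\dots,f_K\in\mathcal H$ a *chain* if each $f_k$ is a measurable function of
$$
(y,\tau,g_\star,Gf_1,\dots,Gf_{k-1}).
$$
Chains have three elementary properties.

- Two chains can be concatenated. One can also append any square-integrable function of $y,\tau,g_\star$, the members of the chain, and their images under $G$.
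- The Gram–Schmidt procedure, with zero vectors discarded, turns a chain into an orthonormal chain with the same span.
- The span $V$ of a chain satisfies $G^*V\subset V$. Indeed, if $f\perp V$, the centered Gaussian $Gf$ is independent of $(y,\tau,g_\star,Gf_1,\dots,Gf_K)$, so $Gf\perp V$.

Let $\mathcal C$ be the closure of the set of all members of chains. By these properties, $\mathcal C$ is a subspace containing $1,y,\tau,g_\star$. It is invariant under $G$, under $G^*$, and under composition with Lipschitz functions. In particular, the orthogonal projection $P$ onto $\mathcal C$ commutes with $G$.

**Lemma A.4.** *For every $t$, the variables $W^t$, $a^t$ and $r^t$ belong to $\mathcal C$.*

*Proof.* Assume $y^t\in\mathcal C$, which is true for $t=0$. Let $D=W^t-PW^t$, so that $\mathcal X(0,D)=a^t-Pa^t$. This vector is orthogonal to $y^t-\sigma(Pa^t)\in\mathcal C$. By (9) and the monotonicity of $\sigma$,
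$$
\lambda^t\|D\|^2=\alpha\langle r^t,a^t-Pa^t\rangle=-\alpha\langle\sigma(a^t)-\sigma(Pa^t),\,a^t-Pa^t\rangle\le0 .
$$
Thus $W^t\in\mathcal C$, and then $a^t,r^t,y^{t+1}\in\mathcal C$. ∎

### A.5 Coupling with the data matrix

Given independent samples $\omega_1,\dots,\omega_M$ from $\Omega$, write $[f]=(f(\omega_\mu))_\mu\in\mathbb R^M$. For $f,f'\in\mathcal H$, the law of large numbers gives
$$
\langle[f],[f']\rangle_M=\langle f,f'\rangle+o_P(1). \tag{13}
$$

**Lemma A.5.** *Let $V$ be the span of a chain. For large $N$, the data can be coupled with independent samples $\omega_\mu$ from $\Omega$ whose labels are $(y_\mu,\tau_\mu)$, and with a random linear isometry $\iota:\mathbb R\oplus V\to\mathbb R^N$, so that $\iota(1,0)=v/\sqrt N$ and*
$$
X\iota u=[\mathcal Xu]+o_P(1),\qquad X^*[f]=\iota\mathcal X^*f+o_P(1)
$$
*for each $u\in\mathbb R\oplus V$ and $f\in V$.*

*Proof.* Take an orthonormal chain $f_1,\dots,f_K$ spanning $V$. Put $q_\star=v/\sqrt N$, so that $X=[\tau]q_\star^\top+\sqrt\Delta Z$. We reveal the labels and then
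$$
Zq_\star,\quad Z^\top p_1,\quad Zq_1,\quad\dots,\quad Z^\top p_K,\quad Zq_K .
$$
The $p$'s and the $q$'s will be Euclidean orthonormal families, with each vector determined by the past.

At every step, the block of $Z$ between the orthogonal complements of the vectors used so far is standard Gaussian given the past. This follows by induction: in suitable bases, each step reveals one row or column of that block, which is independent of the rest of it.

Set $\gamma_\star=Zq_\star$. Given $\gamma_\star,\gamma_1,\dots,\gamma_{k-1}\in\mathbb R^M$, evaluate the function defining $f_k$ at each row $(y_\mu,\tau_\mu,\gamma_{\star\mu},\gamma_{1\mu},\dots,\gamma_{k-1,\mu})$. Call the resulting vector $F_k$.

Let $p_k$ be the normalized component of $F_k$ orthogonal to $p_1,\dots,p_{k-1}$. If that component vanishes, choose any unit vector orthogonal to them, measurably. Let $q_k$ be the normalized component of $Z^\top p_k$ orthogonal to $q_\star,q_1,\dots,q_{k-1}$. The length $\nu_k$ of this component has a chi distribution with $N-k$ degrees of freedom.

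By construction, $p_k\cdot Zq_k=\nu_k$, and $p_j\cdot Zq_k=0$ for $j<k$. The rest of $Zq_k$ is conditionally standard Gaussian on the orthogonal complement of $p_1,\dots,p_k$. With new independent standard Gaussians $\zeta_{jk}$, the vector
$$
\gamma_k=Zq_k-\nu_kp_k+\sum_{j\le k}\zeta_{jk}p_j \tag{14}
$$
is therefore $\mathcal N(0,I_M)$ and independent of the past.

The rows $(y_\mu,\tau_\mu,\gamma_{\star\mu},\gamma_{1\mu},\dots,\gamma_{K\mu})$ are thus independent copies of $(y,\tau,g_\star,Gf_1,\dots,Gf_K)$. Draw the $\omega_\mu$ independently from their conditional laws given these values. Then $F_k=[f_k]$ and $\gamma_k=[Gf_k]$. Define $\iota(1,0)=q_\star$ and $\iota(0,f_k)=q_k$.

By (13), the Gram matrix of the $[f_k]$ tends to the identity, so $\sqrt Mp_k=[f_k]+o_P(1)$. Also $\nu_k/\sqrt M\to\alpha^{-1/2}$ in probability, and $\|p_j\|_M=M^{-1/2}$. Hence (14) gives
$$
Xq_k=\sqrt\Delta\,Zq_k=\sqrt\Delta\,[Gf_k+\alpha^{-1/2}f_k]+o_P(1).
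$$
Together with $Xq_\star=[\mathcal X(1,0)]$, this proves the first claim.

For $f\in V$, the vector $[f]$ lies in the span of the $p_k$. So $X^*[f]$ lies in the range of $\iota$. We also have $\mathcal X^*f\in\mathbb R\oplus V$, because $G^*V\subset V$. It remains to compare inner products with $\iota u$, for $u$ in a basis of $\mathbb R\oplus V$. The first claim and (13) give
$$
\iota u\cdot X^*[f]=\langle X\iota u,[f]\rangle_M=\langle u,\mathcal X^*f\rangle+o_P(1). \qquad ∎
$$

### A.6 Proof of Theorem A.1

We use the bound $\Pr(\|Z\|_{\rm op}>\sqrt M+\sqrt N+x)\le e^{-x^2/2}$ for $x>0$, where the norm is the Euclidean operator norm [20, Theorem II.13]. In our norms, it implies that $\|X\|$ is bounded by a constant with probability tending to one.

**An approximately stationary point.** Let $\varepsilon>0$. By Lemma A.4, the span $V$ of some chain is within $\varepsilon$ of every $W^t$ and $r^t$. Let $\Pi$ be the projection onto $V$. Apply Lemma A.5 to $(m^t,\Pi W^t)$ and $\Pi r^t$, and put $\tilde u^t=\iota(m^t,\Pi W^t)$. By (9), (13) and the boundedness of $X$ and $\mathcal X$,
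$$
\|X\tilde u^t+b^t-[a^t]\|_M+\|\lambda^t\tilde u^t-\alpha X^*[r^t]\|\le C\varepsilon+o_P(1),
$$
where $C$ does not depend on $\varepsilon$.

Now let $\varepsilon$ tend to zero sufficiently slowly with $N$. The $\omega_\mu$ are independent samples from $\Omega$ in every coupling, so (13) remains valid. We obtain
$$
X\tilde u^t+b^t=[a^t]+o_P(1),\qquad \lambda^t\tilde u^t=\alpha X^*[r^t]+o_P(1),\qquad \langle1,[r^t]\rangle_M=o_P(1). \tag{15}
$$
Since $\iota$ is an isometry, we also have $\tilde u^s\cdot\tilde u^t\to Q^{st}$ and $\tilde u^t\cdot v/\sqrt N=m^t$.

**The minimizer is close to it.** We argue by induction on $t$. Assume that the vector of training targets satisfies $(y^t_\mu)_\mu=[y^t]+o_P(1)$, which holds exactly for $t=0$. The gradient of $J(u,B)=\mathcal L_t(\sqrt Nu,B)/N$ at $(\tilde u^t,b^t)$ is
$$
\big(\lambda^t\tilde u^t-\alpha_NX^*\tilde r,\ -\alpha_N\langle1,\tilde r\rangle_M\big),\qquad \tilde r=(y^t_\mu)_\mu-\sigma(X\tilde u^t+b^t).
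$$
By (15), $\tilde r=[r^t]+o_P(1)$, and this gradient is $o_P(1)$.

There is a constant $C_1$ such that, with probability tending to one, $\|X\|\le C_1$ and $\|Xu+B\|_M\le C_1$ throughout the unit ball around $(\tilde u^t,b^t)$. At each point of that ball, at least half of the entries of $Xu+B$ lie in $[-2C_1,2C_1]$. On this interval $\alpha_N\sigma'\ge\kappa$ for a constant $\kappa>0$, which we decrease so that $\kappa C_1^2\le\lambda^t/2$.

Using $(x+d)^2\ge d^2/2-x^2$, we find that the second derivative of $J$ in the direction $(\delta,d)$ is at least
$$
\lambda^t\|\delta\|^2+\kappa\Big(\frac{d^2}4-\|X\delta\|_M^2\Big)\ge\frac{\lambda^t}2\|\delta\|^2+\frac\kappa4d^2 .
$$
So $J$ is convex everywhere, and strongly convex on the ball with modulus $\kappa'=\min(\lambda^t/2,\kappa/4)$. If its gradient at the center has norm $\eta<\kappa'/2$, then $J$ exceeds its central value at every distance greater than $2\eta/\kappa'$. Hence, with probability tending to one, it has a unique minimizer, and
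$$
\hat w^t/\sqrt N=\tilde u^t+o_P(1),\qquad \hat B^t=b^t+o_P(1),\qquad \hat a^t=[a^t]+o_P(1). \tag{16}
$$
Since $\sigma$ is Lipschitz, $(y^{t+1}_\mu)_\mu=[y^{t+1}]+o_P(1)$. This completes the induction.

**Overlaps and pre-activations.** Part 1 follows from (16). The same equation shows that the empirical distribution of $(y_\mu,\tau_\mu,\hat a_\mu)$ is within $o_P(1)$, in $W_2$, of that of $M$ independent copies of $(y,\tau,a)$. It therefore converges to the law of $(y,\tau,a)$. The samples are exchangeable, so the law of one sample is the expected empirical distribution. This gives part 2.

**Weights.** Let $\bar m^t=\hat w^t\cdot v/N$, and let $U$ have columns $\hat w^t-\bar m^tv$. An orthogonal map fixing $v$ preserves the law of the data, leaves $\bar m$ unchanged, and rotates $U$. Applying a uniformly random such map to the polar decomposition of $U$ gives
$$
(\bar m,U)\overset{\rm d}=\big(\bar m,\ \Xi\,(\Xi^\top\Xi)^{-1/2}(U^\top U)^{1/2}\big).
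$$
Here $\Xi$ is an independent $N\times(T+1)$ standard Gaussian matrix with its column means subtracted.

In probability, those means tend to zero, $\Xi^\top\Xi/N\to I$, $\bar m\to m$ and $U^\top U/N\to Q-mm^\top$. So the empirical distribution of $(\hat w_i^t)_t$ converges in $W_2$ to $\mathcal N(m,Q-mm^\top)$, which is the law of $w_*$. Exchangeability of the coordinates gives part 3.

**Uniqueness.** A solution exists by Lemma A.3, and the argument above applies to every solution. All solutions therefore share $Q,m,b$ and the law of $(y,\tau,a)$. By (6) and (7), they share $\hat m$ and $\hat\chi$, and $\hat\chi\succ0$ by Lemma A.3.

Write $\hat\chi=S^\top S$ with $S$ upper triangular and with positive diagonal. By (8), $S\chi$ is the Cholesky factor of $Q-mm^\top$. This determines $\chi$, and then $\hat Q=\chi^{-1}-\operatorname{diag}(\lambda^t)$. Theorem A.1, and with it Theorem 4.1, is proved. ∎

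### A.7 Remarks on hard pseudo-labels

In the logistic model, [3] also considers $\beta^t=\infty$, that is, $y^t=\mathbb 1[a^{t-1}>0]$. Theorem A.1 holds when any of the stages use such labels, with two conventions. We require $Q\succ0$ in the definition of a solution, and we read $\mathbb E[\partial r^t/\partial\xi^s]$ as $\partial\,\mathbb E[r^t]/\partial b^s$. Four points of the proof change.

1. In Lemma A.2, $r$ is a bounded function of $\xi+b$ and the labels. The integration by parts follows by differentiating the Gaussian density.
2. In Lemma A.3, $\xi^t\mapsto a^t$ is still a diffeomorphism given the labels and the earlier fields. The pre-activations therefore still have a positive density given the labels. This gives $0<\mathbb Ey^{t+1}<1$ and $\Pr(a^t=0)=0$. It also shows, as before, that $y^j$ is not a function of $(a^j,\dots,a^{t-1})$.
3. In Lemma A.4, $\mathcal C$ is closed under the step function, which is a bounded pointwise limit of Lipschitz functions.
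4. After (16), for every $\varepsilon>0$,
$$
\big\|\mathbb 1[\hat a^t>0]-[y^{t+1}]\big\|_M^2\le\Pr(|a^t|\le\varepsilon)+\varepsilon^{-2}\|\hat a^t-[a^t]\|_M^2+o_P(1).
$$
The left side is therefore $o_P(1)$, and the induction continues.
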